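# Duality gap in convex programming without a qualification on the objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Champion characterized the constraints that produce no duality gap for any lower semicontinuous convex objective which is continuous at a feasible point. We characterize the constraints that produce no gap for any such objective which is merely finite at a feasible point. The criterion is a compactness condition on open half-spaces of closed affine subspaces. It is necessary and sufficient for lower semicontinuous quasiconvex constraints in finite dimensions, and for continuous quasiconvex constraints on any Banach space. For real-valued convex constraints on $\mathbb R^N$, it says that Champion's property $\mathcal D$ holds and that the boundary of the feasible set contains no half-line. For continuous constraints on a reflexive space whose feasible set has empty interior, it gives a converse of the Clark–Duffin theorem.

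**Keywords.** Duality gap, convex programming, quasiconvex programming, half-flats, basic sequences.

**MSC 2020.** 90C25, 90C26, 90C31, 90C46, 46B15.

## 1. Introduction

Consider the convex program
$$(P_0)\qquad \operatorname{Inf}\{f(x): f_1(x)\le 0,\dots,f_m(x)\le 0\},$$
where $f,f_i:E\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous (l.s.c.) on a real Banach space $E$. We always suppose that $\operatorname{Inf}(P_0)<+\infty$. With the convention $0\cdot(+\infty)=+\infty$, the Lagrangian dual is
$$(D)\qquad \operatorname{Sup}\Big\{\inf_{x\in E}\Big(f(x)+\sum_{i=1}^m\lambda_if_i(x)\Big):\lambda\in\mathbb R^m_+\Big\}.$$
Put $h=\max_i f_i$, $C=\{h\le0\}$ and $v(s)=\inf\{f(x):h(x)\le s\}$. Classical duality theory gives $\operatorname{Sup}(D)=\lim_{s\downarrow0}v(s)$, so a duality gap is a jump of $v$ at $0$.

Champion [5, Theorems 2.6 and 4.1] introduced a property $\mathcal D$ of $h$ which excludes this jump for every objective that is finite and continuous at some point of $C$. When $\mathcal D$ fails, some linear objective has a gap. Ban and Song [3] extended this to conic constraints under the same continuity hypothesis, and Jeyakumar and Li [10] gave dual characterizations. Ernst and Volle [7] generalized these results to locally convex spaces. They replaced continuity by a weaker qualification on the objective, implied by those of Moreau–Rockafellar and Attouch–Brezis.

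Other results take a different form. Tseng [12] treats separable and weakly analytic data, and Borwein, Burachik and Yao [4] give a dual criterion for a fixed family of functions. In Euclidean spaces, Ernst and Volle [8] use the boundary rays and asymptotes of Gale and Klee [9] to generalize the Clark–Duffin theorem [6], which says that a bounded feasible set excludes a gap. They characterize the objectives, and the feasible sets, for which the gap always vanishes.

We ask which *constraint systems* have no gap for any objective with $\operatorname{Inf}(P_0)<+\infty$. Property $\mathcal D$ is not sufficient for this, and the answer is not determined by the feasible set (see §4). We answer the question with a property $\mathcal H$ which, like $\mathcal D$, tests the sublevel sets of $h$ against linear objects only.

Our main result, Theorem 2.9, concerns the objectives that are bounded above on a given weakly compact convex set $S$ meeting $C$. None of them has a gap if and only if $\mathcal H$ holds relative to $S$. The theorem is valid for l.s.c. quasiconvex $h$, provided that $E$ is finite dimensional or $h$ is continuous at one point of $S\cap C$. An example shows that this proviso cannot be removed. In $\mathbb R^N$, balls $S$ centered in $C$ give Champion's class of objectives, while singletons $S$ leave no qualification at all. The main difficulty is in infinite dimensions, where separation by hyperplanes does not suffice and we construct suitable subspaces from basic sequences.

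Section 2 defines $\mathcal H$ and proves the main theorem, together with a version for quasiconvex objectives. Section 3 makes $\mathcal H$ explicit for continuous constraints. Section 4 returns to $(P_0)$ and compares the results with earlier ones.

## 2. The property $\mathcal H$ in quasiconvex programming

Let $E$ be a real normed space with closed unit ball $B$ and dual $E^*$. Let $h:E\to\mathbb R\cup\{+\infty\}$ be l.s.c. and quasiconvex. Write $C_s=\{h\le s\}$, and fix $t\in\mathbb R$ such that $C:=C_t\neq\emptyset$. A function $f$ *has a gap* if
$$\lim_{s\downarrow t}\inf_{C_s}f<\inf_Cf .$$

We use three further terms.

- A sequence $(x_n)$ is *almost feasible* if $\limsup h(x_n)\le t$. A set is *almost feasible* if it contains such a sequence, that is, if it meets $C_s$ for every $s>t$.
- A set is *tight* if every almost feasible sequence in it has a subsequence that converges weakly in $E$. In a reflexive space, $X$ is tight exactly when $X\cap C_s$ is bounded for some $s>t$.
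- A point of $C$ is *regular* if it is interior to $C_s$ for every $s>t$. Every point of $C$ at which $h$ is continuous is regular.

Closed convex sets are weakly closed, so weak limits of almost feasible sequences belong to $C$. In particular:

$(*)$ *If a closed convex set is disjoint from $C$, no almost feasible sequence in it has a weakly convergent subsequence.*

Champion's property $\mathcal D(t)$ requires that $\bigcap_{s>t}\overline{C_s+F}=\overline{C+F}$ for every closed subspace $F$. By [5, Proposition 2.5 and Theorem 2.6], applied to $\max\{h,t\}$, it is equivalent to each of the following statements:

- (D1) $d(K,C)=0$ for every almost feasible closed convex set $K$;
- (D2) no element of $E^*$ has a gap.

Let $S$ be a bounded closed convex set meeting $C$. We denote by $\Gamma(S)$ the class of l.s.c. convex functions $f:E\to\mathbb R\cup\{+\infty\}$ that are bounded above on $S$. For $\varepsilon>0$ we put
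$$A_\varepsilon=C+\varepsilon(C-S)=(1+\varepsilon)C-\varepsilon S .$$
This convex set contains $C$, and it is closed if $S$ is weakly compact. When $S=\{x\}$, it is the dilation of $C$ with center $x$ and ratio $1+\varepsilon$.

**Definition 2.1.** A *half-flat* is a set $\{x\in L:l(x)>a\}$, where $L$ is a closed affine subspace, $l\in E^*$ and $a\in\mathbb R$. We allow $l=0$, so $L$ itself is a half-flat. The function $h$ satisfies $\mathcal H(t,S)$ if
$$\text{for every }\varepsilon>0,\text{ every half-flat disjoint from }A_\varepsilon\text{ is tight.}$$
It satisfies $\mathcal H(t)$ if it satisfies $\mathcal H(t,\{x\})$ for all $x\in C$.

We begin with a criterion that holds in every normed space but involves all closed convex sets. The rest of the section reduces it to half-flats.

**Proposition 2.2.** *The following are equivalent:*

1. *no $f\in\Gamma(S)$ has a gap;*
2. *$\overline{K+\varepsilon S}$ meets $(1+\varepsilon)C$ for every $\varepsilon>0$ and every almost feasible closed convex set $K$.*

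*If $S$ is weakly compact, (2) says that every such $K$ meets every $A_\varepsilon$.*

*Proof.* Assume (2). Let $f\in\Gamma(S)$, put $M=\sup_Sf$, and take a real number $\alpha>\lim_{s\downarrow t}\inf_{C_s}f$. The set $K=\{f\le\alpha\}$ is almost feasible, and $f\le(\alpha+\varepsilon M)/(1+\varepsilon)$ on $(1+\varepsilon)^{-1}\overline{K+\varepsilon S}$. The latter set meets $C$. Letting $\varepsilon\to0$ gives $\inf_Cf\le\alpha$, which proves (1).

Suppose that (2) fails for $K$ and $\varepsilon$, and put $\theta=\varepsilon/(1+\varepsilon)$. Let $G\subset E\times[0,1]$ be the closed convex hull of $(K\times\{0\})\cup(S\times\{1\})$, and define
$$f(x)=\min\{r:(x,r)\in G\},\qquad\min\emptyset=+\infty .$$
This function is convex, and it is l.s.c. because $[0,1]$ is compact. It vanishes on $K$ and is at most $1$ on $S$.

Assume that $f(x)\le\theta$ for some $x\in C$, and take $x_0\in S\cap C$. The segment from $(x,f(x))$ to $(x_0,1)$ contains a point $(y,\theta)\in G$ with $y\in C$. Write
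$$y=\lim_j\big((1-\theta_j)y_j+\theta_jz_j\big),\qquad y_j\in K,\quad z_j\in S,\quad\theta_j\to\theta .$$
Since $S$ is bounded and $\theta<1$, the sequence $(y_j)$ is bounded, so $\theta_j$ may be replaced by $\theta$ in this limit. Hence $(1+\varepsilon)y\in\overline{K+\varepsilon S}$, a contradiction. Thus $\inf_Cf\ge\theta$, whereas $\inf_{C_s}f=0$ for all $s>t$.

The last assertion holds because $K+\varepsilon S$ is closed when $S$ is weakly compact. $\square$

The next corollary restates the known qualified case in this language (compare [5, 7]). Champion's hypothesis on $f$ corresponds to a ball $S$ centered in $C$.

**Corollary 2.3.** *If $0\in\operatorname{int}(C-S)$, then no $f\in\Gamma(S)$ has a gap if and only if $\mathcal D(t)$ holds.*

*Proof.* Necessity follows from (D2). If $rB\subset C-S$ with $r>0$, then $A_\varepsilon\supset C+\varepsilon rB$. Under (D1), every almost feasible closed convex set therefore meets $A_\varepsilon$, which implies condition (2) above. $\square$

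From now on $E$ is a Banach space. We use the Kadets–Pełczyński theorem [1, Theorem 1.5.6]: a bounded set whose norm closure omits $0$ contains a basic sequence, unless its weak closure is weakly compact and omits $0$.

**Lemma 2.4.** *Suppose that $(e_n)$ is either (a) bounded with no weakly convergent subsequence, or (b) normalized and weakly null. Then it has a basic subsequence, again written $(e_n)$, for which there is $M$ such that*
$$\max_n|c_n|\le M\Big\|\sum c_ne_n\Big\|\tag{2.1}$$
*for all finitely supported $(c_n)$. In case (a) one may also require*
$$\Big|\sum c_n\Big|\le M\Big\|\sum c_ne_n\Big\|.\tag{2.2}$$

*Proof.* In case (a) the sequence is not weakly null. After extraction there is therefore $\varphi\in E^*$ with $\sum|\varphi(e_n)-1|\le1/2$, and in particular $\inf\|e_n\|>0$. By the Eberlein–Šmulian theorem, $\{e_n\}$ is not relatively weakly compact. In case (b), the weak closure of $\{e_n\}$ contains $0$.

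In both cases the quoted theorem yields a basic subsequence. Its coordinate functionals are uniformly bounded since $\inf\|e_n\|>0$, which is (2.1). In case (a), (2.2) follows from $|\sum c_n|\le|\varphi(\sum c_ne_n)|+\frac12\max|c_n|$. $\square$

**Lemma 2.5.** *A half-flat that is not tight contains an almost feasible closed convex set.*

*Proof.* Let $(x_n)$ be an almost feasible sequence in $H=\{x\in L:l(x)>a\}$ with no weakly convergent subsequence. We first pass to a subsequence for which the sets $K_p=\overline{\operatorname{conv}}\{x_n:n\ge p\}$ have empty intersection.

If $(x_n)$ is unbounded, the uniform boundedness principle gives $\varphi\in E^*$ and a subsequence with $\varphi(x_n)\to+\infty$, which suffices. If it is bounded, take the subsequence of Lemma 2.4(a). A point of $\bigcap K_p$ would have all coordinates zero, so it would be $0$. But $\|x\|\ge1/M$ on $K_1$ by (2.2).

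Now $K_1\subset L\cap\{l\ge a\}$. Suppose that $z\in K_1$ and $l(z)=a$. Write $z=\lim_j\sum_nc_{j,n}x_n$ as a limit of convex combinations. Then $\sum_nc_{j,n}(l(x_n)-a)\to0$, so $c_{j,n}\to0$ for each $n$. Deleting the terms with $n<p$ and renormalizing shows that $z\in K_p$ for every $p$, which is impossible. Hence $K_1\subset H$. $\square$

**Lemma 2.6.** *Let $H$ be a half-flat whose closure contains a regular point. If $H$ is tight, so is $\overline H$.*

*Proof.* Let $(y_n)$ be almost feasible in $\overline H$. We may assume that $y_n\in C_{s_n}$, with $s_n>t$ and $s_n\to t$. The regular point is interior to $C_{s_n}$, so there is $w_n\in H\cap C_{s_n}$. Choose $\eta_n\in\,]0,1[$ with $\eta_n\|w_n-y_n\|\to0$. The points $(1-\eta_n)y_n+\eta_nw_n$ lie in $H\cap C_{s_n}$, so they have a weakly convergent subsequence. The same is then true of $(y_n)$. $\square$

The next lemma builds half-flats from functionals that support a set only approximately.

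**Lemma 2.7.** *Suppose that $0$ is a regular point. Let $A\supset C$ be convex, and let $l_k\in E^*$ satisfy*
$$\|l_k\|=1,\qquad l_k\le 1/k\ \text{ on }A\cap kB\qquad(k\ge1).\tag{2.3}$$
*Assume one of the following:*

- (a) *There is $u\ne0$ with $\mathbb R_+u\subset C$ and $l_k(u)\to0$.*
- (b) *The origin is a weak\* cluster point of $(l_k)$, and there is a bounded almost feasible sequence $(x_n)$ with no weakly convergent subsequence, for which the limits $b_k=\lim_nl_k(x_n)$ exist and $b_k\to0$.*
- (c) *The origin is a weak\* cluster point of $(l_k)$, and there is an almost feasible sequence $(x_n)$ with $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to0$ weakly.*

*Then some half-flat disjoint from $A$ is not tight.*

*Proof.* We first find a closed subspace $F$ that is not tight, and indices $k_1<k_2<\cdots$, such that $\|l_{k_i}|_F\|\to0$. In case (a), take $F=\mathbb Ru$.

In case (b), put $e_n=x_n$. In case (c), put $e_n=x_n/\|x_n\|$ and $b_k=0$. Pass to the subsequence given by Lemma 2.4. Choose increasing sequences $(k_i)$ and $(n_j)$, in the order $k_1,n_1,k_2,n_2,\dots$, so that
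$$\sum_{j<i}|l_{k_i}(e_{n_j})-b_{k_i}|\le2^{-i},\qquad |l_{k_i}(e_{n_j})-b_{k_i}|\le2^{-j}\quad(i\le j).$$
The first inequality can be achieved when $k_i$ is chosen, because $0$ is a weak\* cluster point and $b_k\to0$. The second can be achieved when $n_j$ is chosen, because $l_k(e_n)\to b_k$ for each $k$. Together they give $\sum_j|l_{k_i}(e_{n_j})-b_{k_i}|\le3\cdot2^{-i}$.

For a finite sum $z=\sum c_je_{n_j}$ it follows that
$$|l_{k_i}(z)|\le|b_{k_i}|\Big|\sum c_j\Big|+3\cdot2^{-i}\max|c_j|\le M\big(|b_{k_i}|+3\cdot2^{-i}\big)\|z\|.$$
Here (2.2) is needed only in case (b). Let $F$ be the closed span of the $e_{n_j}$. Then $\|l_{k_i}|_F\|\to0$, and $F$ is not tight since it contains $(x_{n_j})$.

In all three cases, put $\gamma_i=1/k_i+\|l_{k_i}|_F\|$. The norms of the functionals $l_{k_i}/\gamma_i$ tend to infinity. By uniform boundedness there is $w\in E$ with $\sup_il_{k_i}(w)/\gamma_i=+\infty$.

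If $z+\tau w\in A$ with $z\in F$ and $\tau>0$, then (2.3) gives $\tau l_{k_i}(w)\le(1+\|z\|)\gamma_i$ for all large $i$, a contradiction. Hence
$$H=F+\,]0,+\infty[\,w$$
is disjoint from $A$. As $0\in A$, we have $w\notin F$. Thus $H$ is a half-flat in the closed subspace $F+\mathbb Rw$. Its closure contains $F$, and in particular the regular point $0$. By Lemma 2.6, $H$ is not tight. $\square$

**Proposition 2.8.** *Let $A\supset C$ be closed and convex, and let $K$ be an almost feasible closed convex set disjoint from $A$.*

1. *If $\dim E<\infty$, some half-flat disjoint from $A$ is not tight.*
2. *If $0$ is a regular point, then either the same conclusion holds, or there is $l\in E^*$ with $l\le1$ on $A$ and $l\ge1$ on $K$.*

*Proof.* Fix an almost feasible sequence $(x_n)$ in $K$. By $(*)$ it has no weakly convergent subsequence.

(1) Among the affine subspaces that contain $x_n$ for infinitely many $n$, choose $L$ of least dimension. If $L\cap A=\emptyset$, then $L$ is the required half-flat. Otherwise, separate $A\cap L$ from $K\cap L$ within $L$. This gives a linear form $l$, not constant on $L$, and a number $a$, with $l\le a$ on $A\cap L$ and $l\ge a$ on $K\cap L$. By minimality, $L\cap\{l=a\}$ contains $x_n$ for only finitely many $n$. So the half-flat $L\cap\{l>a\}$, which misses $A$, contains a subsequence of $(x_n)$ and is not tight.

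(2) Put $P=\overline{\mathbb R_+K}$ and $Z_k=(A\cap kB)-(P\cap kB)$ for $k\ge1$.

*Case 1: $2rB\subset\overline{Z_k}$ for some $k$ and some $r>0$.* We use the classical open mapping argument, which also underlies [2]. Given $z\in rB$, put $w_0=z$ and choose inductively $z_i\in Z_k$ with $w_i:=2w_{i-1}-z_i\in rB$. Then $z=\sum_{i\ge1}2^{-i}z_i$. This sum belongs to $Z_k$, because $A\cap kB$ and $P\cap kB$ are bounded, closed and convex, and $E$ is complete. Thus $rB\subset A-P$.

Let $Q\subset E\times\mathbb R$ be the closure of $\mathbb R_+(K\times\{1\})$. If $(p,\mu)\in Q$ and $\mu>0$, then $p\in\mu K$. Since $d(0,K)>0$, every $p\in P$ admits some $\mu\ge0$ with $(p,\mu)\in Q$. The convex set
$$Y=\{(x-p,\nu):x\in A,\ (p,\mu)\in Q,\ \nu\le\mu\}$$
therefore contains $rB\times\,]-\infty,0]$. It does not contain $(0,1)$: otherwise there would be $x\in A\cap\mu K$ with $\mu\ge1$, and $x/\mu$ would lie in $A\cap K$.

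Separation gives $(l,\beta)\ne(0,0)$ with $l(z)+\beta\nu\le\beta$ for all $(z,\nu)\in Y$. Since $Y\supset rB\times\,]-\infty,0]$, we must have $\beta>0$, and we normalize $\beta=1$. Then
$$l(x)+\mu(1-l(y))\le1\qquad(x\in A,\ y\in K,\ \mu\ge0).$$
Hence $l\le1$ on $A$ and $l\ge1$ on $K$.

*Case 2: $0$ is interior to no $\overline{Z_k}$.* Separating $\overline{Z_k}$ from a point of norm at most $1/k$ outside it, we obtain $l_k$ of norm one with $l_k\le1/k$ on $Z_k$. Since $0\in A\cap P$, condition (2.3) holds, and
$$l_k(p)\ge-\|p\|/k^2\qquad(p\in P).\tag{2.4}$$
If $(l_k)$ has a weak\* cluster point $l\ne0$, then $l\le0$ on $A$ and $l\ge0$ on $K$. The half-space $\{l>0\}$ misses $A$, and it is not tight by Lemma 2.6. By Alaoglu's theorem, we may therefore assume that $0$ is a weak\* cluster point of $(l_k)$.

Suppose first that $P$ contains an almost feasible sequence $(y_n)$ with $\|y_n\|\le R$ and with no weakly convergent subsequence. After a diagonal extraction, $b_k=\lim_nl_k(y_n)$ exists for every $k$, and $b_k\ge-R/k^2$ by (2.4). There are two possibilities.

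- If $b_k\le1/k$ for all $k\ge R+1$, then Lemma 2.7(b) applies.
- Otherwise, choose $k\ge R+1$ and $b$ with $b_k>b>1/k$. The convex hull $K'$ of a tail of $(y_n)$ lies in $RB\cap\{l_k\ge b\}$. By (2.3), $d(K',A)\ge\min\{1,b-1/k\}>0$. So some open half-space contains $K'$ and misses $A$, and it is not tight.

Suppose now that $P$ contains no such sequence. Then $\|x_n\|\to\infty$. Put $e_n=x_n/\|x_n\|\in P$. For each $\rho>0$ the sequence $(\rho e_n)$ is almost feasible, since $0\in C$ and $\rho e_n\in[0,x_n]$ for large $n$. After extraction, $(e_n)$ therefore converges weakly to some $u\in B$, and $\mathbb R_+u\subset C\cap P$. If $u=0$, Lemma 2.7(c) applies. If $u\ne0$, then $l_k(u)\to0$ by (2.3) and (2.4), and Lemma 2.7(a) applies. $\square$

**Theorem 2.9.** *Let $E$ be a Banach space and let $h:E\to\mathbb R\cup\{+\infty\}$ be l.s.c. and quasiconvex. Let $S$ be a weakly compact convex set meeting $C=\{h\le t\}$. Assume that $\dim E<\infty$ or that $S$ contains a regular point.*

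- (i) *If $h$ satisfies $\mathcal H(t,S)$, then $\lim_{s\downarrow t}\inf_{C_s}f=\inf_Cf$ for every l.s.c. convex $f:E\to\mathbb R\cup\{+\infty\}$ that is bounded above on $S$.*
- (ii) *If $h$ does not satisfy $\mathcal H(t,S)$, then some such $f$ has a gap.*

*In particular, suppose that $\dim E<\infty$ or that every point of $C$ is regular. Then $\mathcal H(t)$ holds if and only if no l.s.c. convex function with $\operatorname{dom}f\cap C\ne\emptyset$ has a gap.*

*Proof.* (i) Suppose that some $f\in\Gamma(S)$ has a gap. By Proposition 2.2, an almost feasible closed convex set $K$ misses some $A_\varepsilon$. In finite dimensions, Proposition 2.8(1) then contradicts $\mathcal H(t,S)$.

In the other case, translate so that $0$ is a regular point in $S$. Since $\mathcal H(t,S)$ holds, Proposition 2.8(2) gives $l$ with $l\le1$ on $A_\varepsilon$ and $l\ge1$ on $K$. As $(1+\varepsilon)C\subset A_\varepsilon$, we have $\sup_Cl<1$. For small $\eta>0$, it follows that
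$$a:=\sup_{A_\eta}l=(1+\eta)\sup_Cl-\eta\inf_Sl<1 .$$
The half-space $\{l>a\}$ misses $A_\eta$ and contains $K$. By $(*)$ it is not tight, a contradiction.

(ii) By Lemma 2.5, some $A_\varepsilon$ misses an almost feasible closed convex set. Proposition 2.2 provides $f$. $\square$

Replacing the sets $A_\varepsilon$ by $C$ itself gives the criterion for quasiconvex objectives.

**Theorem 2.10.** *Let $E$ and $h$ be as in Theorem 2.9. Assume that $\dim E<\infty$ or that every point of $C$ is regular. Then no l.s.c. quasiconvex $f:E\to\mathbb R\cup\{+\infty\}$ has a gap if and only if every half-flat disjoint from $C$ is tight.*

*Proof.* Some such $f$ has a gap exactly when there is an almost feasible closed convex set $K$ disjoint from $C$. Indeed, given $f$, take a suitable sublevel set; given $K$, take $f=0$ on $K$ and $f=1$ elsewhere. By Lemma 2.5, such a set $K$ exists if some half-flat disjoint from $C$ is not tight.

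Conversely, given $K$, translate so that $0\in C$ and apply Proposition 2.8 with $A=C$. It remains to treat the case where $l\le1$ on $C$ and $l\ge1$ on $K$. Then $\{l\ge1\}$ is not tight. If $\{l=1\}$ meets $C$, Lemma 2.6 shows that $\{l>1\}$ is not tight. Otherwise $\{l=1\}$ and $\{l>1\}$ are both half-flats disjoint from $C$, and one of them is not tight. $\square$

The regular point cannot be omitted from Theorem 2.9, even for a convex $h$ on a Hilbert space.

**Example 2.11.** Let $E=\mathbb R\times\ell^2$, and let $W=\{y\in\ell^2:|y(j)|\le1/j\text{ for all }j\}$, which is compact. With $\delta$ denoting the indicator function, take
$$h(\tau,y)=d(y,W)+\delta_{2W}(y),\qquad t=0,\qquad S=\{0\}.$$
Then $C=\mathbb R\times W$ and $A_\varepsilon=\mathbb R\times(1+\varepsilon)W$.

Suppose that $H=\{x\in L:l(x)>a\}$ is not tight. By compactness, it contains points $x_n=(\tau_n,y_n)$ with $y_n\in2W$, $y_n\to y\in W$ and $|\tau_n|\to\infty$. Since $(x_n-x_1)/\tau_n\to(1,0)$, the set $L$ contains every line $\mathbb R\times\{y_n\}$, and hence also $\mathbb R\times\{y\}$. If $l(1,0)\ne0$, then $H$ meets this last line, which lies in $C$. If $l(1,0)=0$, then $H$ contains $(0,(1-\eta)y+\eta y_1)\in A_\eta$ for all $\eta\in\,]0,1]$. In both cases $H$ meets every $A_\varepsilon$. Thus $\mathcal H(0,\{0\})$ holds.

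Now consider the l.s.c. convex function
$$f(\tau,y)=\sup_{j\ge1}\big(2-jy(j)-\tau/j\big).$$
We have $f(0)=2$ and $f\ge1$ on $C$. Let $z_n(j)=2/j$ for $j\ge n$ and $z_n(j)=0$ for $j<n$. The sequence $(2n,z_n)$ is almost feasible and $f(2n,z_n)\le0$. So $f$ has a gap.

## 3. The property $\mathcal H$ in the continuous case

When $C$ has interior points and all its points are regular, the difference between $\mathcal D$ and $\mathcal H$ lies in the supporting half-spaces of $C$.

**Proposition 3.1.** *Let $E$ be a Banach space. Suppose that $\operatorname{int}C\ne\emptyset$ and that every point of $C$ is regular. Then $\mathcal H(t)$ holds if and only if $\mathcal D(t)$ holds and $\{l\ge\max_Cl\}$ is tight for every nonzero $l\in E^*$ that attains its maximum on $C$.*

*Proof.* Assume $\mathcal H(t)$. Theorem 2.9 and (D2) give $\mathcal D(t)$. If $l\neq0$ attains its maximum on $C$ at $x$, then $\{l>l(x)\}$ misses $C+\varepsilon(C-x)$ and is therefore tight. Its closure is tight by Lemma 2.6.

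Conversely, assume the two conditions, and let $f$ be l.s.c., convex and finite at $x\in C$. If $f$ is finite at some $x'\in\operatorname{int}C$, Corollary 2.3 with $S=\{x'\}$ excludes a gap. Otherwise there is $l\ne0$ with $\sup_Cl\le\inf_{\operatorname{dom}f}l$, and both sides equal $l(x)$. Then $\operatorname{dom}f$ is tight. By $(*)$, every almost feasible sublevel set of $f$ meets $C$, so again there is no gap. Theorem 2.9 gives $\mathcal H(t)$. $\square$

In a reflexive space, boundedness of some $C_s$ with $s>t$ excludes every gap. This is the compactness argument behind the Clark–Duffin theorem. The next result is a converse.

**Proposition 3.2.** *Let $E$ be reflexive, let $\operatorname{int}C=\emptyset$, and let $x_0$ be a regular point. Then $\mathcal H(t,\{x_0\})$ holds if and only if $C_s$ is bounded for some $s>t$.*

*Proof.* If such a $C_s$ is bounded, every set is tight. Suppose that none is bounded. Translate so that $x_0=0$, and put $A=A_1=2C$. Choose an almost feasible sequence $(x_n)$ such that $\|x_n\|\to\infty$ and $e_n=x_n/\|x_n\|$ converges weakly to some $u$. As before, $(\rho e_n)$ is almost feasible for each $\rho>0$, and $\mathbb R_+u\subset C$.

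Since $u\notin\operatorname{int}A$, there are functionals $l_k$ of norm one with $\sup_Al_k\le l_k(u)+1/k$. The inclusion $\mathbb R_+u\subset A$ forces $-1/k\le l_k(u)\le0$, so (2.3) holds. If $u\ne0$, Lemma 2.7(a) shows that $\mathcal H(t,\{0\})$ fails. If $u=0$ and $0$ is a weak\* cluster point of $(l_k)$, Lemma 2.7(c) shows the same.

In the remaining case, $u=0$ and $(l_k)$ has a weak\* cluster point $l\ne0$. Then $l\le0$ on $A$. By regularity there are $w_j\in C_{t+1/j}\cap B$ with $l(w_j)>0$. Choose $n_j$ so large that $je_{n_j}\in C_{t+1/j}$ and $l(je_{n_j}+w_j)>0$. The points $\frac12(je_{n_j}+w_j)$ form an almost feasible sequence in $\{l>0\}$, and their norms tend to infinity. This half-space misses $A$ and is not tight. $\square$

Half-flats cannot be replaced by half-spaces in Definition 2.1, even when $h$ is convex and Lipschitz. In $\mathbb R\times\ell^2$, take
$$C=\Big\{(\tau,y):\tau\ge\sum_jj^2y(j)^2\Big\},\qquad h=d(\cdot,C),\qquad t=0.$$
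The set $C$ is unbounded and has empty interior. By Proposition 3.2 and Theorem 2.9, some l.s.c. convex objective finite at $0$ has a gap.

On the other hand, let $l(\tau,y)=\alpha\tau+\langle\xi,y\rangle$ be nonzero and bounded above on $C$. Then $\alpha<0$, because $C$ contains the half-line $\mathbb R_+\times\{0\}$ and has dense projection on $\ell^2$. On $C$ we have $\|y\|\le\sqrt\tau$ and $l\le\alpha\tau+\|\xi\|\sqrt\tau$. Hence $\{l>a\}\cap(C+B)$ is bounded for every $a$. Every open half-space disjoint from $C$ is therefore tight.

## 4. Duality gap in convex programming

We return to $(P_0)$, with $h=\max_if_i$, $t=0$ and $C=\{h\le0\}\ne\emptyset$. Call the constraint system *gap-free* if $\operatorname{Inf}(P_0)=\operatorname{Sup}(D)$ for every proper l.s.c. convex $f$ with $\operatorname{Inf}(P_0)<+\infty$. In finite dimensions, convexity of $h$ allows us to express $\mathcal H(0)$ through the faces of $C$. We count $C$ as one of its own faces.

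**Theorem 4.1.** *Let $f_1,\dots,f_m:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be l.s.c. and convex, with $C\ne\emptyset$. The following are equivalent:*

1. *The system is gap-free.*
2. *Whenever $x\in C$, $\lambda>1$ and $H$ is a half-flat disjoint from $x+\lambda(C-x)$, the set $H\cap\{h\le s\}$ is bounded for some $s>0$.*
3. *For every unbounded face $\Phi$ of $C$:*
   - (a) *$h+\delta_{\operatorname{aff}\Phi}$ satisfies $\mathcal D(0)$;*
   - (b) *$\operatorname{dom}h\subset x+\mathbb R_+(C-x)$ for every $x\in\operatorname{ri}\Phi$.*

*If the $f_i$ are real-valued, these conditions are also equivalent to:*

4. *$h$ satisfies $\mathcal D(0)$ and the boundary of $C$ contains no half-line.*

*Proof.* Condition (2) is $\mathcal H(0)$, so (1) and (2) are equivalent by Theorem 2.9.

Assume (1) and (2), and let $\Phi$ be an unbounded face. Applying (1) to the objectives $l+\delta_{\operatorname{aff}\Phi}$, with $l$ linear, gives (a) by (D2).

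To prove (b), let $x\in\operatorname{ri}\Phi$ and let $u\ne0$ be a recession direction of $\Phi$. The convex cone $T=\mathbb R_+(C-x)$ contains $\mathbb Ru$. If $y\in\operatorname{dom}h$ and $y-x\notin T$, then
$$H=x+\mathbb Ru+\,]0,+\infty[\,(y-x)$$
is a half-flat disjoint from $x+T$. It contains the unbounded sequence $z_n=(1-\frac1n)(x+nu)+\frac1ny$, and $h(z_n)\le h(y)/n$. This contradicts (2).

Now assume (3), and suppose that some $f$ with $\operatorname{Inf}(P_0)<+\infty$ has a gap. Some sublevel set $K$ of $f$ is then almost feasible and disjoint from $C$. Take an almost feasible sequence $(x_n)$ in $K\cap\operatorname{dom}h$. By $(*)$ we have $\|x_n\|\to\infty$, and we may assume that $x_n/\|x_n\|\to u$.

Let $X=C\cap\operatorname{dom}f$, choose $x\in\operatorname{ri}X$, and let $\Phi$ be the face of $C$ with $x\in\operatorname{ri}\Phi$. Then $X\subset\Phi$ by [11, Theorems 18.1 and 18.2]. For $\rho\ge0$, the points $x+\rho(x_n-x)/\|x_n\|$ converge to $x+\rho u$. Convexity and lower semicontinuity of $f$ and $h$ give $x+\rho u\in X$. So $\Phi$ is unbounded.

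By (b), for each $n$ there is $\eta\in\,]0,1]$ with $x+\eta(x_n-x)\in C$. This point also lies in $\operatorname{dom}f$, hence in $\Phi$. Therefore every $x_n$ belongs to $L=\operatorname{aff}\Phi$, and $f|_L$ has a gap for the constraint $h|_L$. But $x$ is interior to $C\cap L$ relative to $L$, and $h|_L$ satisfies (D2) by (a). Corollary 2.3, applied in $L$ with $S=\{x\}$, gives a contradiction. This proves (1).

Finally, let the $f_i$ be real-valued. Then (b) says that $\operatorname{ri}\Phi\subset\operatorname{int}C$. If this fails for an unbounded face, that face lies in the boundary of $C$ and contains a half-line. Conversely, if the boundary contains a half-line, (b) fails for the smallest face containing it. So (b) holds for all unbounded faces exactly when the boundary contains no half-line. In that case the only possible unbounded face is $C$ itself, with $\operatorname{aff}C=\mathbb R^N$. Thus (4) implies (3). Since (1) implies $\mathcal D(0)$ by (D2), conditions (1) and (3) together imply (4). $\square$

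Theorem 2.9 and Propositions 3.1 and 3.2 give the corresponding classification in reflexive spaces.

**Theorem 4.2.** *Let $f_1,\dots,f_m$ be continuous real-valued convex functions on a reflexive Banach space, with $C\ne\emptyset$. The system is gap-free if and only if at least one of the following holds:*

- (i) *$\{h\le s\}$ is bounded for some $s>0$.*
- (ii) *$C$ has nonempty interior, $h$ satisfies $\mathcal D(0)$, and for every nonzero $l\in E^*$ attaining its maximum on $C$ there is $s>0$ such that $\{h\le s\}\cap\{l\ge\max_Cl\}$ is bounded.*

We close by comparing these statements with earlier results.

- **Property $\mathcal H$ is strictly stronger than $\mathcal D$.** The constraint $h(x,y)=y$ on $\mathbb R^2$ satisfies $\mathcal D(0)$, but its feasible set has a boundary line. The classical objective $e^{-\sqrt{xy}}$ on the nonnegative quadrant has a gap. In [5], the need for a continuity hypothesis is illustrated with $h(x)=x$ on $\mathbb R$, using an objective that is not l.s.c. By Theorem 4.1, that constraint is gap-free.

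- **Classical constraint classes.** For real-valued convex constraints on $\mathbb R^N$, property $\mathcal D(0)$ holds under Slater's condition. It also holds when each $f_i$ is weakly analytic or belongs to Auslender's class $\mathcal F$ [5, Propositions 3.1 and 3.4]. Each of these systems is therefore gap-free exactly when $C$ has no boundary half-line.

- **Converse of the Clark–Duffin theorem.** For continuous convex constraints on a reflexive space with $\operatorname{int}C=\emptyset$, condition (i) of Theorem 4.2 is necessary. No weaker hypothesis on such constraints can cover all objectives.

Unlike the characterization of feasible sets in [8], Theorem 4.1 distinguishes between different descriptions of the same set. The set $C=\{(x,y):y\ge e^{-x}\}$ has an asymptote but no boundary half-line. It is the feasible set of each of the real-valued convex functions
$$h_1(x,y)=e^{-x}-y,\qquad h_2(x,y)=\sup_{a\in\mathbb R}e^{-2|a|}\big(e^{-a}(1+a-x)-y\big).$$
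The function $h_1$ satisfies Slater's condition, so it is gap-free by Theorem 4.1.

For $x\ge0$, the term of index $a$ in $h_2(x,-1)$ is at most $2e^{-2|a|}$. On any bounded range of $a$, these terms are all negative once $x$ is large. Hence the sequence $(n,-1)$ is almost feasible for $h_2$, and the objective $f(x,y)=y$ has a gap.

Finally, the l.s.c. quasiconvex function equal to $0$ on $\{y\le0\}$ and to $1$ elsewhere has a gap even for $h_1$. The criteria of Theorems 2.9 and 2.10 are therefore distinct.
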